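# The Curse of Hierarchy in PPMI Models with Normal Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint projective directions are defined one after another, so an error in one is inherited by the next. We determine the cost of this for standard normal covariates, when each of the first $r$ directions is a nondegenerate optimum with margin $\kappa$. For cubic regression functions of $2r$ variables with norm at most one, standard normal errors and $\kappa\le c/r^2$, the sample size needed to estimate the span of these directions to a fixed small accuracy is $(r\kappa)^{-2r}e^{O(r)}$. This is at least $r^{2r}$, although $O(r^3)$ observations suffice for the regression function. For bounded responses and $s$-Hölder regression functions, $0<s<1$, with fixed dimension and small fixed $\kappa$, we find the minimax rate up to logarithmic factors. Its exponent decays geometrically in $r$.

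*Keywords:* dimension reduction, error propagation, joint projective directions, minimax lower bound, multi-index model

## 1. Introduction

Let $Y$ be a real response, $\mathbf X\in\mathbb R^d$ a covariate vector, and $\mu(\mathbf X)=E(Y|\mathbf X)$. In a multi-index (MI) model, $\mu(\mathbf X)=g(\mathbf B^T\mathbf X)$, the identifiable parameter is a subspace, the central mean subspace of Cook and Li (2002). Akritas (2016a) proposed to give this subspace an ordered basis. The first projective direction $\vartheta_1$ is the single index that explains the most variability in $Y$. The $r$th *joint projective direction* $\vartheta_r$ is the index that explains the most when used together with $\vartheta_1,\dots,\vartheta_{r-1}$. For normal covariates he showed that these directions, when unique, span the central mean subspace. The resulting projection pursuit multi-index (PPMI) model is then a reparametrization of the MI model. He left open the asymptotic theory for estimating the directions.

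One might expect such a theory to resemble that of the first projective direction, as long as each optimization problem in the definition is well conditioned. We show that it does not, even when the covariates are known to be standard normal. The problem defining $\vartheta_r$ depends on the earlier directions, and it can magnify the uncertainty about them at every step, whatever estimator is used.

For polynomial regression functions of degree at least three, the magnification appears in the constant in front of $n^{-1/2}$. We construct two cubic regressions that cannot be reliably distinguished with $r^{2r}$ observations and whose $r$th directions are a fixed angle apart. In both, each of the first $r$ directions explains a share of order $1/r$ of the variance of $\mu$. A matching upper bound shows that the example is the worst possible up to a constant factor per step.

For Hölder regression functions of smoothness $s<1$, the magnification changes the rate. When $s=1/2$, for example, the minimax rates for the first one, two, three, … directions are $n^{-1/3},n^{-1/6},n^{-1/12},\dots$, up to logarithms. Neither effect occurs for the best $r$-dimensional subspace defined without a hierarchy.

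## 2. Minimax Rates for the Joint Projective Directions

Throughout, $\mathbf X\sim N_d(\mathbf 0,\mathbf I)$ and $d>r$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of this law. For matrices, $\|\cdot\|$ is the operator norm. For a subspace $S$ with orthogonal projection $\Pi_S$, put
$$P_Sf=E(f(\mathbf X)\mid\Pi_S\mathbf X),\qquad V_f(S)=\|P_Sf\|^2,\qquad \rho(S,T)=\|\Pi_S-\Pi_T\|.$$
When $\dim S=\dim T$, $\rho(S,T)$ is the sine of the largest principal angle. An *extension* of $S$ is a subspace that contains $S$ and has one more dimension.

The mean squared error of the best predictor of $Y$ from $\Pi_S\mathbf X$ is $EY^2-V_\mu(S)$. Thus, with $S_0=\{0\}$, the space $S_j=\operatorname{span}(\vartheta_1,\dots,\vartheta_j)$ maximizes $V_\mu$ among the extensions of $S_{j-1}$. We quantify the uniqueness of these maximizers by the usual curvature condition.

**Definition 1.** The function $\mu$ has *margin $\kappa$ up to order $r$* if, for every $j\le r$ and every extension $S$ of $S_{j-1}$,
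$$V_\mu(S_j)-V_\mu(S)\ge\kappa\,\rho(S,S_j)^2. \tag{1}$$

Nothing is assumed about the directions after the $r$th. We consider two classes of laws of $(Y,\mathbf X)$ that satisfy (1).

- In $\mathcal P(p,\kappa)$, $\mu$ is a polynomial of degree at most $p$ with $\|\mu\|\le1$, and $Y-\mu(\mathbf X)$ is $N(0,1)$ and independent of $\mathbf X$.
- In $\mathcal H(s,\kappa)$, $|Y|\le1$ and $|\mu(x)-\mu(x')|\le|x-x'|^s$.

For either class, let $\mathcal R_n=\inf_{\hat S}\sup E\rho(\hat S,S_r)$ be the minimax risk based on $n$ iid observations.

**Theorem 1.** *Let $p\ge3$. There are an absolute constant $c>0$ and a constant $C=C(p)$ such that, for all $r\ge1$, $d\ge2r$, $0<\kappa\le c/r^2$ and $n\ge1$, the minimax risk over $\mathcal P(p,\kappa)$ satisfies*
$$c\min\Big\{1,\Big(\frac{c}{r\kappa}\Big)^{r}\frac1{\sqrt n}\Big\}\le\mathcal R_n\le\Big(\frac{C}{r\kappa}\Big)^{r}\sqrt{\frac{d^p}{n}} .$$
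*The lower bound holds for two cubic regression functions that differ only in the sign of one coefficient.*

Substituting $\kappa=c/r^2$ gives the following.

**Corollary 2.1.** *Let $p=3$, $d=2r$ and $\kappa=c/r^2$. Then $\mathcal R_n\ge c$ for $n\le r^{2r}$, and $\mathcal R_n\le c/2$ for $n\ge(C'r)^{2r}$, where $C'$ is an absolute constant.*

In the same class, $O(r^3)$ observations suffice to estimate $\mu$ to any fixed accuracy; see (8).

**Remark 2.1.** A margin of order $r^{-2}$ is the best that a centered quadratic form can have. For $\mu=(x^TAx-\operatorname{tr}A)/\sqrt2$, the directions are eigenvectors of $A$, ordered by their squared eigenvalues $\lambda_j^2$. Condition (1) forces $\lambda_j^2-\lambda_{j+1}^2\ge\kappa$ for $j\le r$, and $\sum\lambda_j^2\le1$ then gives $\kappa\le2/r^2$.

**Theorem 2.** *Fix $0<s<1$ and $d>r\ge1$, and set*
$$\gamma=\min\Big\{s,\frac1{3-2s}\Big\},\qquad \alpha_r=\min_{1\le j\le r}\gamma^{\,r-j}\frac{2s}{4s+j}.$$
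*There is $\kappa_0=\kappa_0(s,d,r)>0$ such that, for each fixed $0<\kappa\le\kappa_0$, the minimax risk over $\mathcal H(s,\kappa)$ satisfies*
$$(\log n)^{-C}n^{-\alpha_r}\le\mathcal R_n\le(\log n)^{C}n^{-\alpha_r}$$
*for some $C$ and all large $n$.*

The formula says that an error $n^{-2s/(4s+j)}$ arises at step $j$, and that every later step raises it to the power $\gamma<1$.

**Remark 2.2.** Both effects are due to the hierarchy. Replace (1) by the assumption that some $r$-dimensional $S^*$ satisfies $V_\mu(S^*)-V_\mu(S)\ge\kappa\rho(S,S^*)^2$ for *all* $r$-dimensional $S$. In the polynomial case, let $\hat S$ maximize $V_{\hat\mu}$, with $\hat\mu$ as in (8), and put $\rho=\rho(\hat S,S^*)$. Then
$$\kappa\rho^2\le\langle\hat\mu-\mu,(P_{\hat S}-P_{S^*})(\hat\mu+\mu)\rangle\le p\rho\,\|\hat\mu-\mu\|\,\|\hat\mu+\mu\|,$$
so the risk is at most $C\kappa^{-1}(d^p/n)^{1/2}$. In the Hölder case, one round of the procedure in Section 4, run over all $r$-dimensional subspaces, attains $n^{-2s/(4s+r)}$ up to logarithms.

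## 3. Proof of Theorem 1

We use two groups of standard facts.

First, $L^2$ is the orthogonal sum of the Hermite spaces of degrees $m\ge0$. The $m$th space is identified with the symmetric $m$-tensors. On it, $P_S$ acts as $\Pi_S^{\otimes m}$ and a rotation acts by its $m$th tensor power. Polynomials of degree at most $p$ satisfy $(Ef^4)^{1/4}\le3^{p/2}\|f\|$. See Janson (1997, Chapters 4 and 5).

Second, if $\dim S=\dim T$, rotating through the principal angles (Davis and Kahan, 1970) gives a skew-symmetric $\Omega$ with $\Omega S\subset S^\perp$, $\Omega S^\perp\subset S$ and
$$e^{\Omega}S=T,\qquad \|\Omega\|\le\tfrac\pi2\rho(S,T),\qquad |\Omega u|\le\tfrac\pi2\operatorname{dist}(u,T)\quad(u\in S). \tag{2}$$

### The lower bound

Group the first $2r$ covariates in blocks $z_j=(x_j,y_j)$, $j=1,\dots,r$. The $j$th direction will lie in the $j$th block, and its angle will determine a nearly isotropic quadratic form in the next block.

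Let $\tau$ be a small absolute constant, and put $\delta=5r\kappa$. By decreasing $c$ after fixing $\tau$, we may assume that $\delta\le\tau^2$ and that $r\delta$ is as small as needed. In this part of the proof, $C$ denotes absolute constants that do not depend on $\tau$. For $a\in\mathbb R^2$ let
$$N(a)=\begin{pmatrix}(1+\delta)a_1&\tau a_2\\ \tau a_2&(1-\delta)a_1\end{pmatrix}.$$
Given $\phi_r$ with $|\phi_r|\le1/4$, define angles in $(-\pi/2,\pi/2)$ by the backward recursion
$$\tan\phi_{j-1}=(\delta/\tau)\tan2\phi_j,\qquad j=r,\dots,1. \tag{3}$$
Then $|\phi_{j-1}|\le(3\delta/\tau)|\phi_j|$, and $|\phi_j|\le\delta/\tau$ for $j<r$. Put $u_j=(\cos\phi_j,\sin\phi_j)^T$. By (3), $u_j$ is the leading eigenvector of $N(u_{j-1})$. The eigenvalues are $\lambda_j^\pm=\cos\phi_{j-1}\,(1\pm\delta/\cos2\phi_j)$, and they satisfy
$$|\lambda_j^\pm-1|\le2\delta,\qquad \lambda_j^+-\lambda_j^-\ge\delta\lambda_j^+. \tag{4}$$
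With $c_j=1+j/(100r)$, and with $z_0$ equal to the constant vector $u_0$, define
$$f=\sum_{j=1}^rc_j\big\{z_j^TN(z_{j-1})z_j-\operatorname{tr}N(z_{j-1})\big\},\qquad \mu=f/\sqrt{5r}.$$
The summands are orthogonal and have squared norm at most 5, so $\|\mu\|\le1$.

We claim that $S_j=\operatorname{span}(u_1,\dots,u_j)$, where $u_i$ is placed in block $i$, and that (1) holds. Assume this for $j-1$. Let $b\perp S_{j-1}$ be a unit vector with blocks $b_i$, and put $b_0=0$. Set
$$m_i=|b_i|^2,\qquad M_-=\sum_{i<j}m_i,\qquad M_+=1-M_--m_j,\qquad D=\sum_{i<l\le j}m_im_l .$$

Write $W=b^T\mathbf X$ and $U_i=u_i^Tz_i$ for $1\le i<j$. Put $U_0=1$, and $U_i=0$ for $i\ge j$. To project $f$ on $S_{j-1}+\mathbb Rb$, substitute $z_i=U_iu_i+Wb_i$ in $\sum c_iz_i^TN(z_{i-1})z_i$ and replace each monomial by the corresponding product of monic Hermite polynomials. The coefficient of $U_{i-1}U_iW$ vanishes, because $u_i$ is an eigenvector of $N(u_{i-1})$ and $b_i\perp u_i$ for $i<j$. The other monomials that contain $W$ are $U_{i-1}W^2$, $U_i^2W$ and $W^3$. Hence the gain $G(b)=V_f(S_{j-1}+\mathbb Rb)-V_f(S_{j-1})$ satisfies
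$$\tfrac12G(b)=\sum_{i\le j}(A_i+B_i)^2+\sum_{i<j}H_i^2+3T^2, \tag{5}$$
where $B_1=B_2=0$ and otherwise
$$A_i=c_ib_i^TN(u_{i-1})b_i,\qquad B_i=2c_{i-1}u_{i-1}^TN(b_{i-2})b_{i-1},$$
$$H_i=c_iu_i^TN(b_{i-1})u_i,\qquad T=\sum_{i\le r}c_ib_i^TN(b_{i-1})b_i .$$
In particular, $G(u_j)=2\Lambda^2$, where $\Lambda=c_j\lambda_j^+\ge1$.

For $i<j$ we have $b_i=\pm\sqrt{m_i}\,(-\sin\phi_i,\cos\phi_i)^T$. It follows that $\|N(b_i)\|\le3\tau\sqrt{m_i}$ and $|H_i|\le C(\delta/\tau)\sqrt{m_{i-1}}$. Thus $|B_i|\le C\tau\sqrt{m_{i-2}m_{i-1}}$, while $0\le A_i\le Cm_i$. Therefore
$$\sum_{i\le j}(2|A_iB_i|+B_i^2)\le C\tau D,\qquad \sum_{i<j}H_i^2\le C\delta M_-. \tag{6}$$

For every $i$ we have $c_i\|N(b_{i-1})\|\le1.02\sqrt{m_{i-1}}$. Also $\sum_im_{i-1}m_i\le1/4$, since this sum is at most the total mass of the even blocks times that of the odd blocks. Split $T$ into the terms with $i\le j$ and those with $i>j$, and apply Cauchy–Schwarz to each part. This gives
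$$|T|\le C\tau\sqrt D+0.51\sqrt{M_+},\qquad\text{so}\qquad 3T^2\le0.9M_++C\tau D. \tag{7}$$

Let $\psi$ be the angle between $b_j$ and $u_j$. By (4) and the smallness of $r\delta$,
$$A_j^2\le\Lambda^2m_j^2(1-\delta\sin^2\psi),\qquad A_i^2\le\Lambda^2m_i^2\Big(1-\frac1{200r}\Big)\quad(i<j).$$
Moreover, $\sum_{i\le j}m_i^2=(1-M_+)^2-2D\le1-M_+-2D$. Insert these bounds, (6) and (7) in (5), and fix $\tau$ small enough. We obtain
$$\Lambda^2-\tfrac12G(b)\ge0.1M_++D+\frac1{200r}\sum_{i<j}m_i^2+\delta m_j^2\sin^2\psi-C\delta M_- .$$
Since $M_-=M_-(M_-+m_j+M_+)\le\sum_{i<j}m_i^2+2D+M_+$, the first three terms on the right add up to at least $(M_-+M_+)/(200r)$. For $r\delta$ small, it follows that
$$\Lambda^2-\tfrac12G(b)\ge\delta\{2(1-m_j)+m_j^2\sin^2\psi\}\ge\delta\,(1-m_j\cos^2\psi).$$
The last factor equals $\rho(S_{j-1}+\mathbb Rb,\,S_{j-1}+\mathbb Ru_j)^2$. Dividing by $5r$ proves the claim. Note that each of the $r$ directions increases $V_\mu$ by at least $2/(5r)$.

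Now take $\phi_r=\pm\frac14\min\{1,(\tau/(3\delta))^rn^{-1/2}\}$. The two resulting functions $\mu$ differ only in the sign of the coefficient of $x_1y_1$, and their $L^2$ distance is at most $|\phi_0|\le1/(4\sqrt n)$. The Kullback–Leibler divergence between the two laws of the sample is thus at most $1/32$. The two spaces $S_r$ are at distance at least $\sin2|\phi_r|$. The two-point bound (Tsybakov, 2009, Chapter 2) shows that $\mathcal R_n$ is at least an absolute constant times $|\phi_r|$, as required.

### The upper bound

Constants now depend only on $p$. Let $\hat\mu$ be the orthonormal Hermite expansion up to degree $p$ with empirical coefficients $n^{-1}\sum_aY_ah_\alpha(\mathbf X_a)$. By the fourth moment inequality, each coefficient has variance at most $C/n$. Hence
$$E\|\hat\mu-\mu\|^2\le Cd^p/n. \tag{8}$$
Let $\hat S_0=\{0\}$, and let $\hat S_j$ maximize $V_{\hat\mu}$ among the extensions of $\hat S_{j-1}$. By (8), it suffices to prove the deterministic inequality
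$$\rho(\hat S_r,S_r)\le\{C/(r\kappa)\}^r\eta,\qquad \eta=\|\hat\mu-\mu\|. \tag{9}$$

Let $u_j$ now denote a unit vector in $S_j\cap S_{j-1}^\perp$, and let $\partial_v$ be the derivative in the direction $v$. Define
$$t_j=\operatorname{dist}(u_j,\hat S_j),\qquad w_j=(1+r\|\partial_{u_j}\mu\|^2)^{1/2},\qquad F_j=\sqrt r\,\eta+\sum_{i\le j}w_it_i .$$
We have $\rho(\hat S_r,S_r)\le F_r$. Also $\sum_j\|\partial_{u_j}\mu\|^2\le E|\nabla\mu|^2\le p$, so the arithmetic–geometric mean inequality gives
$$\prod_{j\le r}w_j^2\le(p+1)^r. \tag{10}$$

Fix $j$, write $S=S_{j-1}$, and suppose that $F_{j-1}\le r^{-1/2}$. For a unit vector $b\perp S$ and a polynomial $f$ of degree at most $p$, expansion in Hermite polynomials of $b^T\mathbf X$ gives
$$G_f(b):=\|(P_{S+\mathbb Rb}-P_S)f\|^2=\sum_{m=1}^p\|P_S\partial_b^mf\|^2/m!. \tag{11}$$
Thus $G_f(b)\le\|\partial_bf\|^2$, and $\max_bG_\mu(b)=G_\mu(u_j)\le w_j^2/r$.

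Choose $\Omega$ as in (2) with $e^\Omega S=\hat S_{j-1}$, and put $\nu=\hat\mu\circ e^\Omega$. Then $\hat S_j=e^\Omega(S+\mathbb R\hat b)$, where $\hat b$ maximizes $G_\nu$. Let $\psi\le\pi/2$ be the angle between the lines spanned by $\hat b$ and $u_j$. On a great circle, $G_\nu-G_\mu$ is a trigonometric polynomial of degree at most $2p$. By (1) and Bernstein's inequality for its derivative,
$$\kappa\sin^2\psi\le(G_\nu-G_\mu)(\hat b)-(G_\nu-G_\mu)(u_j)\le2p\psi\max_b|G_\nu(b)-G_\mu(b)|. \tag{12}$$

To bound the right side, put $v_i=\Omega u_i\in S^\perp$ for $i<j$, so that $\Omega=\sum_{i<j}(v_iu_i^T-u_iv_i^T)$. Because $\hat S_i\subset\hat S_{j-1}$, (2) gives $|v_i|\le\pi t_i/2$, and hence $\|\Omega\|\le\pi F_{j-1}$. On polynomials of degree at most $p$, the operator $Lf=(\Omega x)^T\nabla f$ is skew-adjoint with norm at most $p\|\Omega\|$. Since $\mu\circ e^\Omega=e^L\mu$,
$$\|\nu-\mu-L\mu\|\le\eta+CF_{j-1}^2\le Cr^{-1/2}F_{j-1}.$$
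Explicitly,
$$L\mu=\sum_{i<j}\{(u_i^Tx)\,\partial_{v_i}\mu-(v_i^Tx)\,\partial_{u_i}\mu\}.$$

Multiplication by $v^Tx$ has norm at most $C|v|$ on these polynomials. So the second term of the $i$th summand has norm at most $Ct_iw_i/\sqrt r$. For the first term, apply the polarization identity to the symmetric multilinear maps $(a_1,\dots,a_m)\mapsto P_S\partial_{a_1}\cdots\partial_{a_m}\mu$ on $S^\perp$. Together with (11), it yields
$$G_{\partial_{v_i}\mu}(b)\le C|v_i|^2\max_{b'}G_\mu(b')\le Ct_i^2w_j^2/r.$$
Multiplication by $u_i^Tx$ commutes with $P_S$ and $P_{S+\mathbb Rb}$, so the same bound, with another $C$, holds for $(u_i^Tx)\partial_{v_i}\mu$.

The map $f\mapsto G_f(b)^{1/2}$ is a seminorm dominated by $\|f\|$. We conclude that $G_{\nu-\mu}(b)^{1/2}\le Cr^{-1/2}w_jF_{j-1}$ for every $b$, and therefore
$$\max_b|G_\nu(b)-G_\mu(b)|\le Cw_j^2F_{j-1}/r.$$
Finally, $t_j\le\|\Omega\|+\sin\psi$. Using (12) and $r\kappa\le1$, we get
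$$F_j\le\frac{Cw_j^3}{r\kappa}F_{j-1}.$$
By (10) and induction, $F_r\le\sqrt r\,\eta\,\{C/(r\kappa)\}^r$ whenever the right side is at most $r^{-1/2}$. Otherwise, $\rho(\hat S_r,S_r)\le1\le r\eta\{C/(r\kappa)\}^r$. As $r\le2^r$, (9) holds in both cases. $\square$

## 4. Proof of Theorem 2

In this section, constants may depend on $s,d,r$, and in the upper bound also on $\kappa$. We take $n$ large and write $\ell=\log n$ and $V=V_\mu$.

### The upper bound

We first establish two regularity properties. Let $\dim S=\dim T$ and $\rho=\rho(S,T)$. Then
$$\|(P_S-P_T)\mu\|\le C\rho^s. \tag{13}$$
Moreover, if $\Omega$ is skew-symmetric with $\|\Omega\|\le\Delta\le\rho$, then
$$|V(e^\Omega S)-V(e^\Omega T)-V(S)+V(T)|\le C\log(e/\Delta)\,(\Delta\rho^{2s-1}+\Delta^{2s}). \tag{14}$$

Let $\mu_m$ be the Hermite component of degree $m$. If $\mathbf X'$ is a $q$-correlated copy of $\mathbf X$, then
$$2\sum_m(1-q^m)\|\mu_m\|^2=E(\mu(\mathbf X)-\mu(\mathbf X'))^2\le C(1-q)^s.$$
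Taking $q=1-1/M$ gives
$$\sum_{m\ge M}\|\mu_m\|^2\le CM^{-s}. \tag{15}$$

For skew-symmetric $\Omega_1,\Omega_2$ of norm at most one, consider
$$\Pi(a,b)=e^{a\Omega_1}e^{b\Omega_2}\Pi_Se^{-b\Omega_2}e^{-a\Omega_1}.$$
This is an entire function of $(a,b)\in\mathbb C^2$. Its values are idempotent, and they are self-adjoint for real $a,b$. A nonzero idempotent satisfies $\|\Pi\|^2=1+\|\Pi-\Pi^*\|^2$, as its block triangular form shows. Hence $\|\Pi(a,b)\|^2\le1+C4^{-k}$ when the imaginary parts of $a$ and $b$ are at most $2^{-k}$ in size. In that region $\|\Pi(a,b)^{\otimes m}\|\le C$ for all $m\le4^k$. By Cauchy's estimates, the first derivatives of $\Pi(a,b)^{\otimes m}$ at real points are $O(2^k)$, and the mixed second derivative is $O(4^k)$.

Sum over the blocks of degrees $4^{k-1}<m\le4^k$, using (2) and (15). The square of the left side of (13), and the left side of (14), are respectively at most
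$$C\sum_k4^{-ks}\min(1,2^k\rho)^2\quad\text{and}\quad C\sum_k4^{-ks}\min(1,2^k\Delta)\min(1,2^k\rho).$$
Splitting these sums at $2^k=1/\rho$ and $2^k=1/\Delta$ proves (13) and (14).

Next we estimate differences of $V$. For $\dim S=j$, put $\varepsilon_j=n^{-2s/(4s+j)}$ and $M=\lceil n^{4/(4s+j)}\rceil$. Let $K_S$ be the kernel of the projection on polynomials of degree at most $M$ in $\Pi_Sx$. Put $\tilde Y=Y1\{|\mathbf X|\le\ell\}$; this truncation changes the regression function by $O(1/n)$ in $L^2$. From a batch of $N=\lfloor n/\ell^3\rfloor$ observations, compute
$$U_S=\frac1{N(N-1)}\sum_{a\ne b}\tilde Y_a\tilde Y_bK_S(\mathbf X_a,\mathbf X_b).$$
By (15), $EU_S=V(S)+O(\varepsilon_j^2)$. Mehler's formula with $q=e^{-1/M}$ gives
$$K_S(x,x)\le q^{-M}(1-q^2)^{-j/2}e^{q|\Pi_Sx|^2/(1+q)}\le CM^{j/2}e^{|\Pi_Sx|^2/2}.$$
So each summand of $U_S$ has second moment at most $CM^{j/2}\ell^j$. The variance formula for U-statistics and (13) now show that $U_S-U_T$ estimates $V(S)-V(T)$ with root mean squared error at most
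$$\ell^{C}(n^{-1/2}\rho^s+\varepsilon_j^2)\le\ell^C(\varepsilon_j^{2-s}\rho^s+\varepsilon_j^2). \tag{16}$$
The inequality holds because $4s(2-s)\le4s+1$.

The estimator is built recursively from $\hat S_0=\{0\}$. At step $j$, take an $n^{-1/s}$-net $\mathcal N$ of the extensions of $\hat S_{j-1}$, of size polynomial in $n$, and take $2\lceil\ell^2\rceil+1$ new batches. Let $\hat S_j$ minimize, over $S\in\mathcal N$,
$$\operatorname{rad}(S)=\max\{\rho(S,T):T\in\mathcal N,\ \operatorname{median}(U_T-U_S)\ge0\},$$
where the median is taken over the batches.

Set $\Delta_0=0$ and $\Delta_j=\ell^{C_1}(\varepsilon_j+\Delta_{j-1}^\gamma)$, with $C_1$ large. Condition on the earlier batches and suppose that $\rho(\hat S_{j-1},S_{j-1})\le\Delta_{j-1}$. Take $\Omega$ from (2) with $e^\Omega S_{j-1}=\hat S_{j-1}$, and let $S^\circ$ be a point of $\mathcal N$ nearest to $e^\Omega S_j$.

Consider $T\in\mathcal N$ with $\rho=\rho(T,S^\circ)>\Delta_j/2$. Apply (1) and (14) to the spaces $S_j$ and $e^{-\Omega}T$, with $\Delta=\pi\Delta_{j-1}/2$. (For $j=1$, $\Omega=0$ and (14) is not needed.) By the definition of $\gamma$, the right side of (14) is $o(\rho^2)$. By (13), replacing $e^\Omega S_j$ by $S^\circ$ changes $V$ by $O(1/n)$. Hence
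$$V(S^\circ)-V(T)\ge\kappa\rho^2/2.$$
The error (16) is also $o(\rho^2)$. By the Chebyshev and Hoeffding inequalities and a union bound, with probability $1-O(1/n)$ the median of $U_{S^\circ}-U_T$ is positive for all such $T$.

On this event $\operatorname{rad}(S^\circ)\le\Delta_j/2<\operatorname{rad}(T)$ for all such $T$. Thus $\rho(\hat S_j,S^\circ)\le\Delta_j/2$, and so $\rho(\hat S_j,S_j)\le\Delta_j$. Solving the recursion gives $\Delta_r\le\ell^Cn^{-\alpha_r}$, which proves the upper bound.

### The lower bound

Fix $j\le r$. We make a small tilt of $\vartheta_j$ undetectable. At each later step the criterion will have two peaks, and the sign of the previous tilt will decide which is higher.

Let $e_1,\dots,e_d$ be the coordinate vectors. Write $E_i=\operatorname{span}(e_1,\dots,e_i)$ and $e_*=e_{r+1}$. Call a quantity *negligible* if it is $O(n^{-K})$ for every $K$. For functions of the variable $y$ below, we also require this of the first two derivatives.

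**The scales.** We define new scales $\Delta_i$. Put
$$\lambda_j=\ell n^{2/(4s+j)},\qquad A_j=\lambda_j^{-2s}/\ell,\qquad \Delta_j=\lambda_j^{-s}/\ell.$$
For $j<i\le r$, put
$$\Delta_i=\Delta_{i-1}^\gamma/\ell,\qquad \lambda_i=\begin{cases}1/(\ell\Delta_{i-1}),&s<1/2,\\ \ell/\Delta_i,&s\ge1/2,\end{cases}\qquad A_i=\lambda_i^{-2s},\qquad \eta_i=\lambda_i\Delta_{i-1}.$$
Direct substitution gives
$$\lambda_i\Delta_i\ge\ell,\quad A_i\le\Delta_i\quad(i\ge j);\qquad \eta_i\to0,\quad A_i\eta_i/\Delta_i^2\to\infty\quad(i>j). \tag{17}$$
Indeed, the last ratio equals $\ell^{2s+1}$ if $s<1/2$, and $\ell^{4-4s}$ otherwise. Also $\Delta_{i-1}=o(\Delta_i)$, and $\Delta_r$ equals $n^{-\gamma^{r-j}2s/(4s+j)}$ up to a power of $\ell$.

**The functions.** Let $h\in\{-1,1\}$ index the two hypotheses. The *frequencies of level $j$* are
$$\xi=\zeta+h\Delta_j\zeta_je_*,\qquad \zeta\in\ell\mathbb Z^j\cap[\lambda_j,2\lambda_j]^j\subset E_j.$$
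There are $J\asymp n^{2j/(4s+j)}$ of them. Each has weight $a_\xi=A_j/J$ and an arbitrary sign $\sigma_\xi$. For $j<i\le r$, the four *frequencies of level $i$* are
$$\xi=\lambda_i(e_i+\omega\Delta_ie_*)\pm(\lambda_ie_{i-1}+\omega e_*/2),\qquad\omega\in\{-1,1\}.$$
These have $a_\xi=A_i$ and $\sigma_\xi=1$, and they do not depend on $h$. With $g(t)=\cos t-e^{-1/2}$, define
$$f=f_0+w,\qquad f_0=\sum_{i\le r}(r+1-i)g(x_i),\qquad w=\sum_\xi\sigma_\xi\sqrt{2a_\xi}\,\sin(\xi^Tx).$$

Since $f_0$ is even and $w$ is odd, $V_f=V_{f_0}+V_w$. With $Q=\mathbf I-\Pi_S$,
$$2\langle P_S\sin(\xi^Tx),P_S\sin(\xi'^Tx)\rangle=e^{-(|Q\xi|^2+|Q\xi'|^2)/2}\big(e^{-|\Pi_S(\xi-\xi')|^2/2}-e^{-|\Pi_S(\xi+\xi')|^2/2}\big).$$
The two terms on the right are at most $e^{-|\xi\mp\xi'|^2/4}$ in size. All sums of two frequencies, and all differences of distinct ones, have length at least $\ell$. The number and the lengths of the frequencies are polynomial in $n$. Therefore, uniformly in the signs,
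$$V_w(S)=\sum_\xi a_\xi e^{-\operatorname{dist}(\xi,S)^2}+\text{negligible}. \tag{18}$$
In particular, $V_w=o(1)$ uniformly in $S$.

**The directions.** We show by induction on $i\le r$ that, for all choices of signs, $f$ satisfies (1) at step $i$ with a margin independent of $n$, and that $S_i=S_{i-1}+\mathbb R(e_i+y_i)$, where
$$y_i\text{ is negligible}\quad(i<j),\qquad y_i=h\Delta_ie_*+O(1/\lambda_i)\quad(i\ge j). \tag{19}$$

First consider $f_0$. Let $g_m$ be the orthonormal Hermite coefficients of $g$; they vanish for $m<2$. For a unit vector $b\perp E_{i-1}$,
$$V_{f_0}(E_{i-1}+\mathbb Rb)-V_{f_0}(E_{i-1})=\sum_{m\ge2}g_m^2\Big(\sum_{k=i}^r(r+1-k)b_k^m\Big)^2\le\|g\|^2(r-i+b_i^2)^2,$$
with equality at $b=e_i$. So $E_i$ is the unique maximizer, and the maximum is nondegenerate.

For $y\in E_i^\perp$ with $|y|\le\rho_0$, write $S(y)=S_{i-1}+\mathbb R(e_i+y)$ and $Q_y=\mathbf I-\Pi_{S(y)}$. By the induction hypothesis, $S_{i-1}\to E_{i-1}$. For a small fixed $\rho_0$, the smoothness of $V_{f_0}$ and compactness give the following.

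- The function $y\mapsto V_{f_0}(S(y))$ has Hessian between $-C\mathbf I$ and $-c\mathbf I$, and gradient $O(\rho(S_{i-1},E_{i-1}))$ at $0$.
- On every extension of $S_{i-1}$ not of the form $S(y)$, $V_f$ is at least a positive constant below $V_f(S(0))$.
- We have $|Q_yz|^2\ge|z|^2/2$ for all $z\in E_i^\perp$.

Hence we need only consider the spaces $S(y)$. A frequency of level $k>i$ has distance at least $\lambda_k/2$ from $S(y)$ when $\rho_0$ is small, so its term in (18) is negligible. For $i<j$ this covers all frequencies, and strong concavity completes the induction step.

Let $i\ge j$. By (19), a frequency of level $k<i$ is congruent modulo $S_k$ to a vector $v=te_*+O(1)$, for some real $t$. Then $|Q_yv|\ge|v|/2-C$, so $e^{-|Q_yv|^2}$ has bounded first and second derivatives in $y$. By (17), the earlier levels therefore contribute $o(\Delta_i)$ in $C^2$ norm. Write
$$V_f(S(y))=B(y)+W(y),$$
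where $W$ is the contribution of level $i$ to the sum in (18). We have shown that $B$ has Hessian between $-C\mathbf I$ and $-c\mathbf I$, and that $|\nabla B(0)|\le C\Delta_i$.

Put $y^*=h\Delta_ie_*$ and $\mathcal D=\{y:|y-y^*|\le c_0/\lambda_i\}$, with $c_0$ a small constant. We will verify that

(a) $W$ is concave on $\mathcal D$;

(b) $W(y^*)-W(y)\ge k_n\Delta_i^2$ for $y\notin\mathcal D$, where $k_n\to\infty$.

These two facts complete the induction. Indeed, $B(y^*)-B(y)\ge c|y|^2-C\Delta_i^2$, so (b) gives
$$V_f(S(y^*))-V_f(S(y))\ge c(|y|^2+\Delta_i^2),\qquad y\notin\mathcal D.$$
Thus the maximizer $y_i$ lies in $\mathcal D$. The loss at $y$ is at least $c|y-y_i|^2$: outside $\mathcal D$ by the last display, and inside $\mathcal D$ by (a) and the strong concavity of $B$. Since $\rho(S(y),S(y_i))\le C|y-y_i|$, this proves (1) and (19).

For $i=j$, put $z=\lambda_j(y-y^*)$. Up to a negligible term, $W/A_j$ is an average of functions $\exp(-t^2|Q_yz|^2)$ with $1\le t\le2$. On bounded sets of $z$, they converge in $C^2$ to $\exp(-t^2|z|^2)$, uniformly in $t$. This gives (a). Outside $\mathcal D$ they are at most $e^{-c_0^2/2}$. Since $A_j=\ell\Delta_j^2$, (b) follows.

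For $i>j$ and $\omega=\pm1$, put
$$z_\omega=\lambda_i(y-\omega\Delta_ie_*),\qquad p_\omega=\omega e_*/2-\lambda_iy_{i-1}.$$
The space $S(y)$ contains $e_i+y$ and $e_{i-1}+y_{i-1}$. So the frequencies of level $i$ are congruent to $-z_\omega\pm p_\omega$ modulo $S(y)$, and $W=W_1+W_{-1}$, where
$$W_\omega=2A_i\,e^{-|Q_yp_\omega|^2-|Q_yz_\omega|^2}\cosh(2z_\omega^TQ_yp_\omega).$$
Since $\cosh t\le e^{t^2/2}$ and $|p_\omega|\to1/2$,
$$W_\omega\le2A_i\exp(-|Q_yp_\omega|^2-|z_\omega|^2/6), \tag{20}$$
with equality when $z_\omega=0$. Because $\lambda_i\Delta_i\ge\ell$, at least one of $W_1,W_{-1}$ is negligible at each $y$, and both are negligible when $|y|>2\Delta_i$.

On $\mathcal D$, the function $W/A_i$ of $z=z_h$ converges in $C^2$ to $2e^{-1/4-|z|^2}\cosh(e_*^Tz)$. The Hessian of this limit at $0$ is negative definite, which proves (a) for small $c_0$.

For $|y|\le2\Delta_i$ we have $|Q_ye_*|^2=1-O(\Delta_i^2)=1-o(\eta_i)$. Also $\lambda_iy_{i-1}=h\eta_ie_*+o(\eta_i)$, by (17) and (19). Hence, uniformly in such $y$,
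$$|Q_yp_\omega|^2=\tfrac14-\omega h\eta_i+o(\eta_i).$$
It follows that $W(y^*)\ge2A_ie^{-1/4+\eta_i+o(\eta_i)}$. For such $y$ outside $\mathcal D$, (20) gives
$$W_{-h}\le2A_ie^{-1/4-\eta_i+o(\eta_i)},\qquad W_h\le2A_ie^{-1/4-c_0^2/6+o(1)}.$$
So $W(y^*)-W(y)\ge cA_i\eta_i$ for all $y\notin\mathcal D$, and (b) follows from (17).

By (19), the spaces $S_r$ under $h=1$ and under $h=-1$ are at distance at least $c\Delta_r$, whatever the signs.

**The testing problem.** Let $F_\sigma$ be the level $j$ part of $w$, and draw its signs independently and uniformly. After a bounded linear change of variables, $F_\sigma$ is a periodic function of $j$ variables. Hoeffding's inequality on a grid of polynomial size shows that the event
$$\mathcal G=\{\|F_\sigma\|_\infty+\lambda_j^{-1}\|\nabla F_\sigma\|_\infty\le C\sqrt{A_j\ell}=C\lambda_j^{-s}\}$$
has probability tending to one. On $\mathcal G$,
$$|F_\sigma(x)-F_\sigma(x')|\le C\lambda_j^{-s}\min(1,\lambda_j|x-x'|)\le C|x-x'|^s.$$
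The other terms of $f$ satisfy the same Hölder bound and are uniformly bounded. Let $Z\in\{-1,1\}$ have $E(Z|\mathbf X)=F_\sigma(\mathbf X)$, and set
$$Y=c_1\{(f-F_\sigma)(\mathbf X)+Z\}.$$
Then $\mu=c_1f$. For a small constant $c_1$, these laws belong to $\mathcal H(s,\kappa_0)$, with $\kappa_0>0$ independent of $n$.

The function $f-F_\sigma$ depends on neither $h$ nor $\sigma$, so observing $(Y,\mathbf X)$ is equivalent to observing $(Z,\mathbf X)$. Let $\mathbb P_h$ be the law of the sample, averaged over $\sigma$ conditioned on $\mathcal G$. Let $\mathbb P_0$ be its law when $Z$ is an independent fair sign. For an independent copy $\sigma'$, we have $\langle F_\sigma,F_{\sigma'}\rangle=(A_j/J)\sum\sigma_\xi\sigma'_\xi$ up to a negligible term. Hence
$$1+\chi^2(\mathbb P_h,\mathbb P_0)=E\big[(1+\langle F_\sigma,F_{\sigma'}\rangle)^n\,\big|\,\sigma,\sigma'\in\mathcal G\big]\le(1+o(1))\exp\Big(\frac{n^2A_j^2}{2J}\Big)\to1,$$
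because $n^2A_j^2/J\asymp\ell^{-4s-2}$. So the total variation distance between $\mathbb P_1$ and $\mathbb P_{-1}$ tends to zero, and $\mathcal R_n\ge c\Delta_r$. Choosing $j$ to attain the minimum in $\alpha_r$ completes the proof. $\square$

## 5. Related Work and Open Problems

The closest earlier results concern the first projective direction. Hall (1989) studied its estimation without assuming a single index model, and Akritas (2016b) derived an asymptotic distribution. No propagation of error is involved in that case. For the central mean subspace, Yuan et al. (2023) obtain root-$n$ rates with a prefactor polynomial in $d$ for polynomial links and normal covariates. The Hermite form of the criterion $V_\mu$ is used by Bietti et al. (2023); see Bruna and Hsu (2025) for a survey.

Huang et al. (2023) show that the sample size required for sliced inverse regression can grow exponentially with the structural dimension. There the cause is a rapidly decaying signal. In Corollary 2.1, the gains and the margins are only polynomially small, and the two hypotheses have the same central mean subspace.

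Accumulation of error is a familiar concern for sequential *algorithms*. Lerman and Maunu (2018) discuss it for projection pursuit in robust subspace recovery, and Liao et al. (2024) bound it for inexact deflation in principal component analysis. Theorems 1 and 2 concern a sequentially defined *parameter*, and their lower bounds apply to every estimator. We know of no earlier minimax bounds for joint projective directions beyond the first.

Several tools in Section 4 are borrowed. The U-statistic and the random-sign prior come from the estimation of quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009), where the rate $n^{-4s/(4s+j)}$ is classical. Selection by pairwise comparisons follows Birgé (2006) and Lugosi and Mendelson (2020). The new elements are the two amplifying constructions and the bounds (9) and (14) that match them.

Some questions remain. Theorem 1 does not cover quadratic regression functions with a linear term, or margins between $c/r^2$ and $1/r$, and it does not determine the dependence on $d$. Theorem 2 leaves the power of the logarithm undetermined. Both upper bounds use the known covariate distribution and ignore computational cost. Finally, the lower bounds concern the directions themselves, and do not preclude good prediction from a fitted PPMI model.
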